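# The automaton-definable fragment of HyLTL has no finite basis of monotone regular connectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking for HyLTL rests on translating a formula into a hybrid automaton with a Büchi condition. Call a formula *translatable* if such an automaton, with no auxiliary variables or actions, accepts exactly its models. The formulas without negated flow constraints have been proposed as a description of this class. We first characterize translatability, and show that it is decidable, when the constraints are semialgebraic and contain no derivatives. Our main result is that the proposed description is incomplete and cannot be repaired by finitely many monotone ω-regular connectives, future or past. For every finite set of them, some translatable safety formula over the single constraint $x\ge0$ has no negation-free equivalent. In particular, the monotone properties of ordinary LTL have no finite basis of such connectives. The result holds even for positive first-order logic extended with all monotone ω-regular monadic quantifiers whose residuals have antichains of at most a fixed size. Definability in each of these first-order logics is undecidable.

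## 1 Introduction

A hybrid system alternates continuous evolution with discrete actions, and hybrid automata are its standard model [2]. Most analysis tools for these automata compute reachable states. To use them on temporal properties, Bresolin introduced the logic HyLTL [4], whose atoms are actions and *flow constraints*. The negation of a specification is translated into a hybrid automaton, which is then composed with the system.

The method has an asymmetry. A location can require a constraint to hold along a whole trajectory, but it cannot require the constraint to fail somewhere. In [5] Bresolin therefore singled out the fragment HyLTL⁺, in which flow constraints are never negated, as the one that hybrid automata can recognize. Other formulas are treated there by cutting trajectories with an auxiliary action. This raises the question of which specifications are really automata, and of which specification language produces exactly those.

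The question is an instance of an old one, whether semantic monotonicity is captured by the absence of negation. Lyndon proved that it is for first-order logic [14]. Ajtai and Gurevich [1] showed that it is not on finite structures, and Stolboushkin [17] simplified their proof. Kuperberg [12] showed that it fails even on finite words, and that definability in the positive logic FO⁺ is undecidable there. Kuperberg and Moreau [13] proved that FO⁺ and positive LTL coincide on finite words, and reduced the counterexample to one predicate. Related failures in modal logic are studied in [8].

These results concern the standard connectives, and they leave room for an obvious repair: add the missing property as a new connective. By Kamp's theorem [11], finitely many connectives suffice for all first-order properties when negation is available. One may hope for the same among monotone properties. Finite bases are known not to exist in some other settings, such as future temporal logic over the reals [10].

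In this paper we prove three results.

- For formulas whose constraints are semialgebraic and free of derivatives, translatability is equivalent to closure under truncating trajectories, and is decidable (Theorem 1).
- No finite set of monotone ω-regular connectives expresses all translatable formulas without negation, whatever flow constraints are allowed as atoms (Theorem 3). We prove this for an increasing sequence of first-order logics $\mathrm{Pos}_d$. Each has infinitely many quantifiers, and every finite set of such connectives falls within one of them.
- For every logic between FO⁺ and some $\mathrm{Pos}_d$, it is undecidable whether a translatable formula is definable in it (Theorem 4).

We borrow three ideas from [12]: superposing two runs in one word, accepting overfull letters to keep a language star-free, and using heights in the undecidability proof. The new ingredient is Theorem 2, a lower bound that survives arbitrary nesting of generalized quantifiers, including those that count modulo a number.

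## 2 Preliminaries

Fix a nonempty finite set $A$ of actions and finitely many real variables. A *trajectory* is a continuous map $\tau$ from an interval $[0,t]$, $t\ge 0$, to valuations, differentiable at all but finitely many points. This is more restrictive than [5], which asks only for differentiability almost everywhere.

A *flow constraint* $f$ is a condition on the variables and their derivatives. We write $\tau\vdash f$ if it holds at every instant. At the endpoints, and where $\tau$ is not differentiable, we ask only that some value of the derivative satisfy $f$. Thus every initial segment of $\tau$ satisfies the constraints that $\tau$ does. A *state constraint* is a Boolean combination of polynomial inequalities with rational coefficients and no derivatives. We count state constraints among the flow constraints and identify them with sets of valuations.

A *hybrid trace* is an infinite sequence $\alpha=\tau_1a_1\tau_2a_2\cdots$ of trajectories and actions. As in [4], Zeno traces are allowed. HyLTL is LTL with flow constraints and actions as atoms. At position $i$, the atom $f$ holds if $\tau_i\vdash f$, and the atom $a$ holds if $i>1$ and $a_{i-1}=a$. A *model* is a trace that satisfies the formula at position 1.

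**Definition 1.** A *hybrid automaton with Büchi condition* (BHA) has finitely many locations, some initial and some final. Each location carries finitely many flow constraints. Each edge carries an action and *jump constraints*, which are conditions on two valuations. The BHA accepts $\alpha$ if there is a sequence of locations $\ell_1\ell_2\cdots$, beginning with an initial one and containing infinitely many final ones, such that for all $i$:

1. $\tau_i$ satisfies the constraints of $\ell_i$;
2. some edge from $\ell_i$ to $\ell_{i+1}$ has action $a_i$, and its jump constraints hold for the last state of $\tau_i$ and the first state of $\tau_{i+1}$.

A formula is *translatable* if some BHA over the same variables and actions accepts exactly its models.

Let $\Phi$ be a finite set of flow constraints. The *type* of $\tau$ is $\{f\in\Phi:\tau\vdash f\}$. The *word* of $\alpha$ is $(a_1,S_1)(a_2,S_2)\cdots$ over $\Sigma=A\times2^\Phi$, where $S_i$ is the type of $\tau_i$. A formula with constraints in $\Phi$ depends only on this word, and defines an effectively ω-regular language. Conversely, an LTL formula over $\Sigma$ becomes a HyLTL formula when each action $a$ is replaced by $\mathbf Xa$.

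We order letters by $(a,S)\le(a,S')$ when $S\subseteq S'$, and words of equal length letter by letter. A language is *monotone* if it is upward closed. The same terms apply to alphabets without an action component.

We use the following classical facts. Languages of infinite words definable in monadic second-order logic (MSO) are ω-regular [6]. Languages of counter-free finite automata are first-order definable, and first-order definable languages of infinite words are LTL-definable, in both cases effectively [7].

## 3 Formulas that are hybrid automata

A *truncation* of a trace replaces each trajectory by one of its initial segments, possibly the whole trajectory.

**Theorem 1.** *Let $\varphi$ be a HyLTL formula all of whose flow constraints are state constraints. The following are equivalent:*

- *(a) $\varphi$ is translatable;*
- *(b) every truncation of a model of $\varphi$ is a model;*
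- *(c) $\varphi$ is equivalent to a BHA that has only state constraints and no jump constraints.*

*These conditions are decidable, and the automaton in (c) is computable.*

*Proof.* Clearly (c) implies (a).

Assume (a). Let $\alpha$ be a model, and let $\alpha'$ replace each $\tau_i$ by an initial segment $\tau_i'$. Let $\tau_i''$ follow $\tau_i$ and then retrace it backwards to the end of $\tau_i'$. It has the same image as $\tau_i$, so the resulting trace $\alpha''$ is a model and is accepted. Now $\tau_i'$ is an initial segment of $\tau_i''$ with the same first and last states. The same sequence of locations therefore accepts $\alpha'$, which proves (b).

Let $\Phi$ be the set of constraints of $\varphi$. For $S\subseteq\Phi$, let $D_S$ be the union of those connected components of $\bigcap S$ that are contained in no $f\in\Phi\setminus S$. The components of a semialgebraic set are semialgebraic, computable, and connected by piecewise smooth paths [3].

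We claim that $\tau$ stays in $D_S$ if and only if it is an initial segment of a trajectory of type $S$. A trajectory of type $S$ lies in one component of $\bigcap S$, and witnesses that this component is part of $D_S$. Conversely, a trajectory in such a component can be extended inside it to visit a point outside each $f\in\Phi\setminus S$.

Take a Büchi automaton for the language of $\varphi$. Build a BHA with locations $(s,S)$, where $s$ is a state and $S\subseteq\Phi$. The location $(s,S)$ has the constraint $D_S$, and it is initial or final when $s$ is. It has an $a$-edge to $(s',S')$ whenever $s$ goes to $s'$ on $(a,S)$. By the claim, this BHA accepts exactly the truncations of models. Hence (b) implies (c).

Finally, write $S\leadsto S'$ if some trajectory of type $S'$ stays in $D_S$. This holds exactly when some component of $D_S\cap\bigcap S'$ is contained in no $f\in\Phi\setminus S'$, so the relation is computable. Condition (b) says that the language of $\varphi$ contains its own letterwise image under $\leadsto$. This is an inclusion of ω-regular languages, and so is decidable. ∎

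In particular, a formula over state constraints that defines a monotone language is translatable, since truncation can only enlarge types.

## 4 Positive logics: syntax and semantics

We now define logics broad enough to contain every extension of HyLTL⁺ by finitely many monotone regular connectives.

**Definition 2.** A *monotone quantifier* of arity $n$ is a monotone ω-regular language $K$ over $2^{\{1,\dots,n\}}$. Its *residuals* are the finitely many languages $v^{-1}K=\{w:vw\in K\}$. Its *width* is the largest number of residuals that are pairwise incomparable under inclusion.

**Definition 3.** Let $d\ge1$. Formulas of $\mathrm{Pos}_d$ are given by
$$\psi::=\top\mid\bot\mid f(y)\mid a(y)\mid y<z\mid y\le z\mid\psi\wedge\psi\mid\psi\vee\psi\mid Q_K\,y\,(\psi_1,\dots,\psi_n),$$
where $f$ is any flow constraint, $a\in A$, and $K$ is a monotone quantifier of arity $n$ and width at most $d$.

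The variables $y,z$ range over positions. The atom $f(y)$ means $\tau_y\vdash f$, and $a(y)$ means $a_y=a$. To evaluate $Q_K\,y\,(\psi_1,\dots,\psi_n)$, give each position $y$ the *label* $\{h:\psi_h\text{ holds at }y\}$. The formula is true if the sequence of labels belongs to $K$.

There is no bound on arities, on numbers of residuals, or on nesting, and the $\psi_h$ may have further free variables. The quantifiers $\exists$ and $\forall$ have width 1. We write FO⁺ for the fragment that uses only these two. By induction, every formula stays true when more flow constraints become true.

A *monotone regular connective* is an MSO-definable set $\mathcal C$ of pairs $(w,i)$ that is upward closed in $w$. Here $w$ is an infinite word over $2^{\{1,\dots,n\}}$ and $i$ is a position. The temporal formula $\mathcal C(\varphi_1,\dots,\varphi_n)$ holds at $i$ if $(w,i)\in\mathcal C$, where $w$ records the truth values of the arguments. This covers $\mathbf X,\mathbf U,\mathbf R$, their past versions, and Wolper's grammar operators [18]. It also covers every monotone connective defined by an LTL formula, even if that formula uses negation.

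A temporal formula is *positive* if it is built from flow constraints, actions and negated actions by $\wedge$, $\vee$ and such connectives.

**Lemma 1.** *For every finite set of monotone regular connectives there is $d$ such that every positive formula over them is equivalent to a sentence of $\mathrm{Pos}_d$.*

*Proof.* Encode $(w,i)$ by adding two predicates to $w$, one true exactly at $i$ and one true exactly elsewhere. Let $K$ be the upward closure of the encodings of the members of $\mathcal C$. It is a monotone quantifier. Encodings with different $i$ are incomparable, so the encoding of $(w,i)$ is in $K$ exactly when $(w,i)\in\mathcal C$. Hence $\mathcal C(\varphi_1,\dots,\varphi_n)$ at $z$ is expressed by
$$Q_K\,y\,(\varphi_1(y),\dots,\varphi_n(y),\,y=z,\,y\ne z).$$
Equality, inequality, the first position, and the action atoms of HyLTL and their negations are all definable in FO⁺. Take $d$ to bound the widths of the finitely many $K$. ∎

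**Corollary 1.** *A HyLTL formula over state constraints is translatable if and only if it is equivalent to a sentence of $\mathrm{Pos}_d$ for some $d$.*

*Proof.* The models of such a sentence are closed under truncation, so Theorem 1 applies. Conversely, acceptance by a BHA without jump constraints is a single monotone quantifier applied to its flow constraints and actions. ∎

A positive formula might try to avoid negation by using new constraints, such as $x<0$. The next lemma rules this out.

**Lemma 2.** *Let $\Phi=\{x_1\ge0,\dots,x_k\ge0\}$. If a HyLTL formula over $\Phi$ is equivalent to a sentence of $\mathrm{Pos}_d$, then it is equivalent to one whose flow constraints all lie in $\Phi$.*

*Proof.* Let $\beta\ge0$ be a nonzero smooth function with compact support in $(0,1)$. For $S\subseteq\Phi$ define $\tau_S$ on $[0,k]$ by $x_j(t)=-\beta(t-j+1)$ if $(x_j\ge0)\notin S$, with all other variables zero. It has type $S$.

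As $S$ grows, the set of pairs of a value and a derivative taken by $\tau_S$ shrinks. So for any flow constraint $f$, the family $\{S:\tau_S\vdash f\}$ is upward closed. On traces made of the $\tau_S$, the atom $f$ is therefore equivalent to a positive Boolean combination of members of $\Phi$.

Substitute these combinations in the sentence. The result agrees with the given formula on those traces. Both depend only on the word of a trace, and every word arises from such a trace. ∎

## 5 A lower bound for bounded width

In this section $\Phi$ is fixed, formulas use only constraints from $\Phi$, and they are read on words over $\Sigma$. We show that when two paths are superposed, a formula of bounded width cannot keep them apart.

### 5.1 Paths and pairs

Fix $d\ge2$ and $q\ge3$, and let $V=\mathbb Z_q^d$. For vertices $a,b\in V$, write $a\to b$ if $a\neq b$ and the first nonzero coordinate of $b-a$ is $1$. This relation is asymmetric and invariant under translation. It is a lexicographic power of a directed cycle, a standard example of large dichromatic number in the sense of [15].

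**Lemma 3.** *(i) Every colouring of $V$ with $d$ colours has a monochromatic directed cycle. (ii) The graph that joins two vertices when they have a common in-neighbour is connected.*

*Proof.* Divide $V$ into $q$ slices according to the first coordinate.

For (i), use induction on $d$, the case $d=1$ being clear. If some slice misses a colour, apply the induction hypothesis to that slice. Otherwise pick a vertex of the first colour in each slice.

For (ii), two vertices in one slice have a common in-neighbour in the previous slice. If $b$ lies in the slice after that of $a$, then $a-(0,\dots,0,1)$ is an in-neighbour of both. ∎

A *path* is any nonempty word over $V$. Its consecutive vertices need not be related by $\to$. A *pair* $T=(T_0,T_1)$ consists of two paths of the same length $|T|$, its *tracks*, such that $T_0[h]\to T_1[h]$ at every index $h$. Pairs are concatenated track by track.

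A *code* assigns to each edge $(a,b)\in V^2$ a nonempty word $\langle a,b\rangle$ over $\Sigma$, all with the same sequence of actions. Fix a code. For a path $u=u_1\cdots u_n$ put
$$[u]=\langle u_1,u_2\rangle\langle u_2,u_3\rangle\cdots\langle u_{n-1},u_n\rangle .$$
For a pair $T$, let $[T]$ be the letterwise union of $[T_0]$ and $[T_1]$.

### 5.2 Absorbing pairs

A *context* for $\psi$ consists of a finite word $\lambda$ and an infinite word $\mu$, with each free variable of $\psi$ placed on a position of one of them. For $v,v'\in\Sigma^*$, write $v\sqsubseteq_\psi v'$ if $\lambda v\mu\models\psi$ implies $\lambda v'\mu\models\psi$ in every context. This preorder contains $\le$ and is compatible with concatenation.

**Definition 4.** A pair $T$ *absorbs $\psi$ modulo $m$* if
$$[T_i\,w\,T_j]\sqsubseteq_\psi[T]$$
for all $i,j\in\{0,1\}$ and $w\in V^*$ with $|T_iwT_j|\equiv|T|\pmod m$.

**Lemma 4.** *If $T$ absorbs $\psi$ modulo $m$, then every pair that has $T$ as a factor absorbs $\psi$ modulo every multiple of $m$.*

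*Proof.* Let $T'=UTW$, where $U$ and $W$ may be empty. Then $T'_iwT'_j=U_i(T_iw'T_j)W_j$ with $w'=W_iwU_j$. If the whole path has length congruent to $|T'|$, the middle factor has length congruent to $|T|$, so its code can be replaced by $[T]$. The resulting word is letterwise below $[T']$. ∎

**Theorem 2.** *For every code on $\mathbb Z_q^d$, with $d\ge2$ and $q\ge3$, every formula of $\mathrm{Pos}_d$ is absorbed by some pair modulo some $m\ge1$.*

The proof is by induction on the formula. Every pair absorbs an atom, because its variables lie in the context. By Lemma 4, finitely many absorbed formulas are absorbed by one pair with one modulus. This settles $\wedge$ and $\vee$. In the rest of the section we treat
$$\psi=Q_K\,y\,(\psi_1,\dots,\psi_n),$$
assuming that a pair $Z$ absorbs every $\psi_h$ modulo $m_0$.

### 5.3 A finite semigroup of paths

Given a context for $\psi$ and paths $l,r$, label the positions of $\lambda[lr]\mu$ as in Definition 3. Let $\chi(l,r)$ be the residual of $K$ by the labels of the prefix $\lambda[l]$.

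There is a congruence $\approx$ of finite index on paths such that, in every context, $\chi(l,r)$ depends only on the classes of $l$ and $r$. To see this, fix a residual $R$. Consider the words $w_1\sharp w_2$, with the free variables marked, for which the labels of $w_1$ in $w_1w_2$ lead to $R$. This language is MSO-definable, so it has a Büchi automaton. Put $u\approx v$ if $u$ and $v$ have the same first vertex and the same last vertex, and $[u]$ and $[v]$ induce the same transition relation in each of these automata.

Let $M=V^+/{\approx}$, and let $H\subseteq M\times M$ be the semigroup of classes of pairs. We extend $\approx$ to pairs track by track. Both projections of $H$ are onto $M$, since every path can be paired on either side with one of its translates.

Choose a pair whose class lies in the minimal ideal of $H$, append $Z$, and take a suitable power. This gives a pair $E$ whose class is an idempotent of that ideal and whose length is a multiple of $m_0$. Put $m=|E|$. By Lemma 4, $E$ absorbs every $\psi_h$ modulo $m$. Since the projections are onto, the classes of $E_0$ and $E_1$ lie in the minimal ideal of $M$. Let $N\ge2$ be a multiple of $m$ such that all $N$-th powers in $M$ are idempotent.

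We use two standard facts about the minimal ideal $I$ of a finite semigroup $M$ [16]. If $e\in I$ is idempotent, then $eMe$ is a group with identity $e$. If $p\in I$, then every idempotent in the right ideal generated by $p$ is a left identity for $p$. The second fact gives
$$(pv)^Np\approx p\qquad\text{whenever }v\in V^*\text{ and }p\text{ has }E_0\text{ or }E_1\text{ as a factor.}\tag{1}$$

The next lemma lets us control one track without disturbing the other.

**Lemma 5.** *For every path $w$ of length divisible by $m$ there is a pair $U$ with $U_0\approx E_0$ and $U_1\approx E_1wE_1$.*

*Proof.* Identify paths and pairs with their classes. Then $EHE$ is a subgroup of $E_0ME_0\times E_1ME_1$. So $G=\{\gamma:(E_0,\gamma)\in EHE\}$ is a subgroup of $E_1ME_1$. Write $\bar w$ for the class of $E_1wE_1$. We must show that $\bar w\in G$.

Suppose that two paths $v,v'$ of equal length differ at one index, and that their vertices there have a common in-neighbour. Then there is a path $u$ such that $(u,v)$ and $(u,v')$ are both pairs. Dividing $E(u,v)E$ by $E(u,v')E$ shows that $\bar v\,\bar v'^{-1}\in G$.

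By Lemma 3(ii), the coset $G\bar v$ therefore depends only on $|v|$. Some power of $E_1$ has the same length as $w$, so $G\bar w=G$. ∎

### 5.4 Changing tracks

Choose finitely many pairs that represent all elements of $H$. Let $C$ be the concatenation, in any order, of the pairs $(EUWE)^N$ for all representatives $U,W$. Each factor is equivalent to $E$, because its class is an idempotent of the group $EHE$. Hence $m$ divides $|C|$, and for any pairs $U,W$ there is a factorization
$$C=C'C''\quad\text{with}\quad C'\approx EU\ \text{ and }\ C''\approx WY\text{ for some pair }Y.\tag{2}$$

The following lemma is the only place where the width of $K$ is used.

**Lemma 6.** *Fix a context. Let $l_0,l_1,r_0,r_1$ be paths with $l_0C_0r_0\approx l_1C_1r_1$. Suppose that $l_0$ and $l_1$ begin with the same track of $E$ and have lengths divisible by $m$. Then there is a factorization $C=C'C''$ into pairs with*
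$$\chi(l_0C'_0,\;C''_0r_0)\supseteq\chi(l_1C'_1,\;C''_1r_1),$$
*and there is one with the opposite inclusion.*

*Proof.* Put $u=l_0C_0r_0$. Let $g$ be the concatenation of all translates of $E_0$, and let $g_a$ be the translate of $g$ by $a\in V$. Every $g_a$ has $E_0$ as a factor and has length divisible by $m$. Define
$$p_a=l_0E_0g_a,\qquad s_a=(g_ap_a)^{N-1}g_a\,u,\qquad\chi_a=\chi(p_a,s_a).$$
By (1), for every $v\in V^*$,
$$p_ag_av\approx u\quad\text{implies}\quad s_a\approx(g_ap_a)^Ng_av\approx g_av.\tag{3}$$

By Dilworth's theorem, the residuals of $K$ split into at most $d$ chains. Colour each vertex $a$ by the chain that contains $\chi_a$. Lemma 3(i) gives a directed cycle on which the $\chi_a$ are pairwise comparable. The arc $a\to b$ that leaves a maximum of this cycle has $\chi_a\supseteq\chi_b$. The arc that leaves a minimum has $\chi_a\subseteq\chi_b$.

It now suffices to find, for any arc $a\to b$, a factorization at which the two residuals in the statement are $\chi_a$ and $\chi_b$. Translation invariance makes $W=(g_a,g_b)$ a pair. Apply Lemma 5 to
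$$w=(l_1E_1)^{N-1}\,l_0E_0\,(g_bE_1)^{N-1}g_b$$
to obtain $U$. By (2), there is a factorization with $C'\approx EUW$ and $C''\approx WY$. Then $l_0C'_0\approx p_a$, and
$$l_1C'_1\approx l_1E_1wE_1g_b=(l_1E_1)^N\,l_0E_0\,(g_bE_1)^Ng_b\approx l_0E_0g_b=p_b .$$
Here we used (1) twice, once with the track of $E$ that begins both $l_0$ and $l_1$, and once with $g_b$.

Finally, $C''_0r_0\approx g_aY_0r_0$ and $p_aC''_0r_0\approx u$. So (3) gives $C''_0r_0\approx s_a$. In the same way $C''_1r_1\approx s_b$. ∎

### 5.5 End of the proof of Theorem 2

We show that $T=ECCE$ absorbs $\psi$ modulo $m$. Let $u=T_iwT_j$ have length divisible by $m$, and fix a context with $\lambda[u]\mu\models\psi$.

A *placement on track $k$* consists of two paths $l,r$ of lengths divisible by $m$ such that:

- $l$ begins with $E_i$ and ends with $E_k$;
- $r$ begins with $E_k$ and ends with $E_j$;
- $lC_kC_kr\approx u$.

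We need three placements.

| Placement | Track $k$ | $l$ | $r$ |
|---|---|---|---|
| first | $i$ | $E_i$ | $E_iwT_j$ |
| middle | $1-i$ | $E_iE_k$ | $E_k(E_iT_k)^{N-1}u$ |
| last | $j$ | $T_iwE_j$ | $E_j$ |

For the first and the last, $lC_kC_kr$ is $u$ itself. For the middle one it is $(E_iT_k)^Nu$, which is equivalent to $u$ by (1).

*Comparing labels.* For any placement we can write
$$\lambda[lC_kC_kr]\mu=\lambda\,[l]\,J_k\,[r]\,\mu,\qquad\lambda[T]\mu=\lambda\,[E]\,J\,[E]\,\mu,\qquad J_k\le J.$$
Each of $l,r$ is either a track of $E$, or begins and ends with nonoverlapping tracks of $E$. So $[l]\sqsubseteq_{\psi_h}[E]$ and $[r]\sqsubseteq_{\psi_h}[E]$ for every $h$.

Place $y$ in $J_k$, replace $[l]$ and $[r]$ by $[E]$, and raise $J_k$ to $J$. Every $\psi_h$ that was true stays true. Thus each label in $J_k$ is contained in the corresponding label in $J$.

For the first placement $[l]\le[E]$, so the same inclusion also holds at all positions to the left of $J$. For the last placement it also holds at all positions to the right of $J$.

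*Comparing residuals.* A *cut* is a factorization $CC=B'B''$ into pairs. Say that a placement is *covered* at this cut if the residual of $K$ by the labels of $\lambda[EB']$ in $\lambda[T]\mu$ contains $\chi(lB'_k,B''_kr)$.

Since $K$ is monotone, the comparison of labels shows that the first placement is covered at every cut. It also shows that any placement covered at one cut is covered at all later cuts.

Take two placements on opposite tracks. Lemma 6 applies to them in either copy of $C$, the other copy being included in the left or the right paths. So each copy contains a cut at which the residual of a prescribed one of the two placements contains that of the other. Being covered passes from the former to the latter at this cut.

If $j\ne i$, pass in this way from the first placement to the last. If $j=i$, pass from the first to the middle placement in the first copy of $C$, and from the middle to the last in the second copy. In both cases the last placement is covered at some cut.

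Since $\lambda[u]\mu\models\psi$, the labels after this cut in the last placement belong to its residual. They therefore belong to the residual reached in $\lambda[T]\mu$. The remaining labels of $\lambda[T]\mu$ are at least as large, and residuals of $K$ are monotone. Hence $\lambda[T]\mu\models\psi$. ∎

## 6 The lower bound at work

### 6.1 No finite basis

Let $d\ge2$ and $V=\mathbb Z_3^d$. A set of edges $F\subseteq V^2$ is *tame* if $|F|\le1$, or if $F=\{(a,b),(a',b')\}$ with $a\to a'$ and $b\to b'$. Otherwise it is *wild*. Every superset of a wild set is wild.

The *monitor* reads a sequence of edge sets and moves a token, which starts at $0\in V$.

- On a wild set, it accepts and stops.
- On a tame set with an edge leaving the token's vertex, it moves the token along that edge, which is unique.
- On any other tame set, it rejects and stops.

Take $\Phi=\{x\ge0\}$, write $1$ or $0$ according to whether the constraint holds, and ignore actions. Enumerate the $n=9^d$ edges. Represent $F$ by the block
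$$1\,1\,0\;b_1\,0\;b_2\,0\cdots b_n\,0,$$
where $b_h=1$ exactly when the $h$-th edge is in $F$. The monitor reads a binary word block by block. If it meets a letter that violates this format, it accepts when the letter is $1$ and rejects when it is $0$. Let $L_d$ be the set of infinite words that are never rejected. It is a safety language.

**Lemma 7.** *$L_d$ is monotone and LTL-definable.*

*Proof.* Let $w\le w'$ with $w\in L_d$, and compare the two computations while both are running. If $w'$ has a misplaced $0$, so has $w$, which is impossible. If $w$ has a misplaced $1$ or a wild block, so has $w'$. If both complete a tame block, the edge used in $w$ is also present in $w'$, so the tokens stay together. Hence $w'$ is never rejected.

The monitor is a finite automaton. Apart from two sinks, its states record the token and the part of the current block read so far. We show that it is counter-free. Suppose that a positive power of a nonempty word $v$ fixes such a state. Then $v^\omega$ is read from that state without a format error. The factor $11$ occurs exactly at the starts of blocks, so $|v|$ is a multiple of the block length. Moreover $v$ ends with the recorded part of the block, so every copy of $v$ completes the same sequence of tame blocks.

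These blocks induce a partial injection of $V$ with at most two points in its domain. If there are two, they are joined by an arc, and the injection preserves that arc. By asymmetry it cannot exchange them. Every periodic point is therefore fixed, and $v$ itself fixes the state.

So the rejected finite words form a first-order definable language. It follows that $L_d$ is first-order definable, and hence LTL-definable. ∎

We can now prove the main result.

**Theorem 3.** *For every $d$ there is a translatable HyLTL safety formula, whose only atom is $x\ge0$, that is equivalent to no sentence of $\mathrm{Pos}_d$. Consequently, for every finite set of monotone regular connectives, there is such a formula that is equivalent to no positive formula over these connectives, with any flow constraints as atoms.*

*Proof.* We may assume $d\ge2$. By Lemma 7 some formula $\varphi_d$ defines $L_d$, and it is translatable by Theorem 1.

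Suppose that $\varphi_d$ is equivalent to a sentence $\psi$ of $\mathrm{Pos}_d$. By Lemma 2 we may assume that $\psi$ uses only the constraint $x\ge0$, so that it defines $L_d$ on words. Let $\langle a,b\rangle$ be the block of $\{(a,b)\}$, with one fixed action throughout. By Theorem 2, some pair $T$ absorbs $\psi$. Choose $w$ of suitable length, so that $[T_0wT_1]\sqsubseteq_\psi[T]$.

Let $a$ be the first vertex of $T_0$ and $b$ the last vertex of $T_1$. The word
$$\langle0,a\rangle\,[T_0wT_1]\,\langle b,b\rangle^\omega$$
describes a single infinite path from $0$, so it lies in $L_d$. Hence $\psi$ also holds on
$$\langle0,a\rangle\,[T]\,\langle b,b\rangle^\omega .$$
All blocks of this word are tame. The token follows $T_0$ and reaches its last vertex, which differs from $b$. The next block is rejected, a contradiction.

The second statement follows from Lemma 1. ∎

Read on words, the same proof gives a result about discrete temporal logic.

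**Corollary 2.** *For every finite set of monotone regular connectives, some monotone LTL safety property over one proposition is defined by no negation-free formula over these connectives.*

Each $\varphi_d$ is definable in some $\mathrm{Pos}_{d'}$ by Corollary 1. So the logics $\mathrm{Pos}_d$ form an infinite hierarchy already on HyLTL formulas over one constraint.

### 6.2 Definability is undecidable

We need to know that FO⁺ can follow order-preserving maps on a finite chain.

**Lemma 8.** *Suppose that each position $y$ of a word determines an order-preserving map $\delta_y$ of $\{1,\dots,n\}$ into itself, and that each condition $\delta_y(a)\ge b$ is FO⁺-definable. Then so is each condition*
$$y\le z\ \wedge\ \delta_{z-1}\circ\dots\circ\delta_y(a)\ge b .$$

*Proof.* Use induction on $n$, the case $n=1$ being trivial. Write $(y,a)\Rightarrow(z,b)$ for the displayed condition. This relation is transitive.

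The *low run* uses the maps $\min(\delta_y,n-1)$ on $\{1,\dots,n-1\}$. The *high run* uses the maps $\max(\delta_y,2)$ on $\{2,\dots,n\}$. Lower bounds on both are definable by induction.

Call a high run *genuine* if, at each of its steps $y'$, there is $c\ge2$ such that the run is at least $c$ and $\delta_{y'}(c)\ge2$. This is an FO⁺ condition. It says that the high run coincides with the true run.

For $y\le z$, each of the following is definable and implies $(y,a)\Rightarrow(z,b)$:

1. $b=1$;
2. $a<n$ and the low run from $(y,a)$ is at least $b$ at $z$;
3. $z=y+1$ and $\delta_y(a)\ge b$;
4. $a>1$ and the high run from $(y,a)$ is genuine and at least $b$ at $z$.

Conversely, every instance of $\Rightarrow$ is a composition of at most four of these. Use the first to reach the last visit of the true run to $1$, if there is one. Use the second until the run ends or is about to reach $n$, the third to reach $n$, and the fourth for the remainder. Omit the steps that are not needed. ∎

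We reduce from a theorem of Gurevich and Koryakov [9]. It states that no algorithm separates the finite sets of Wang tiles that do not tile the plane from those that have a doubly periodic tiling.

**Theorem 4.** *Let $d\ge1$, and let $\mathcal L$ be any set of sentences with $\mathrm{FO}^+\subseteq\mathcal L\subseteq\mathrm{Pos}_d$. It is undecidable whether a given translatable HyLTL formula is equivalent to a sentence of $\mathcal L$. This holds for formulas with two actions and constraints $x_1\ge0,\dots,x_k\ge0$, where $k$ is part of the input.*

*Proof.* We may assume $d\ge2$. Let $V=\mathbb Z_3^d$, and let $\Theta$ be a tile set. A *row* is a nonempty word over $\Theta$. A row $\rho'$ *rests on* a row $\rho$ of the same length if both match horizontally when read cyclically, and $\rho'$ matches $\rho$ vertically when placed above it.

*The formula.* One action marks the ends of blocks, which now have arbitrary length. There is one constraint $f_{e,\theta}$ for each edge $e\in V^2$ and each $\theta\in\Theta^d$. The edge $e$ is *present* in a block if every position of the block satisfies some $f_{e,\theta}$. A block is *crowded* if some position satisfies two constraints with the same $e$. In an uncrowded block, each present edge spells $d$ rows.

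A block is *tame* if it is uncrowded, its set of present edges is tame, and the following holds when two edges $(a,b)$ and $(a',b')$ with $a\to a'$ are present. Let $h$ be the first coordinate at which $a$ and $a'$ differ. Then the two edges spell the same first $h-1$ rows, and the $h$-th row of $(a',b')$ rests on that of $(a,b)$. All other blocks are *wild*.

Wildness is FO⁺-definable. It is witnessed by a crowded position, by a wild set of present edges, or by two present edges and a local mismatch of tiles. In particular it is preserved when letters grow.

Run the monitor of Section 6.1 on the present edges, with this notion of wildness, ignoring a final unfinished block. Let $L_\Theta$ be the set of words never rejected. As in Lemma 7, it is monotone and the token automaton is counter-free. The properties of blocks involved are first-order. So we can compute a HyLTL formula for $L_\Theta$, and it is translatable by Theorem 1.

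*Suppose that $\Theta$ has a doubly periodic tiling.* Then there are a multiple $q$ of $3$ and rows $\rho_s$, for $s\in\mathbb Z_q$, such that each $\rho_{s+1}$ rests on $\rho_s$. Define a code on $\mathbb Z_q^d$ as follows. In the block $\langle a,b\rangle$, only constraints of the edge $(a\bmod3,\ b\bmod3)$ hold, and this edge spells $\rho_{a_1},\dots,\rho_{a_d}$.

Reduction modulo $3$ preserves arcs and their first differing coordinates. So all blocks of $[T]$ are tame, for every pair $T$, and its tracks end at different vertices modulo $3$. Of the two words in the proof of Theorem 3, the first is therefore in $L_\Theta$ and the second is not. By Theorem 2 and Lemma 2, the formula is not definable in $\mathrm{Pos}_d$.

*Suppose that $\Theta$ does not tile the plane.* By compactness, for some $n$ it tiles no $n\times n$ square. The *height* of a row $\rho$ is the largest height of a tiled rectangle whose bottom row consists of the first $n$ tiles of $\rho\rho\rho\cdots$, or $0$ if there is none. Heights are less than $n$. If $\rho'$ rests on $\rho$, then $\rho$ has strictly larger height.

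The height of a present edge is the vector of heights of its rows, ordered lexicographically. In a tame block with sources $a\to a'$, the edge from $a$ is thus strictly higher. The height depends only on the first $n$ positions of the block, or on the whole block if it is shorter. So there is an FO⁺ formula that says, on uncrowded blocks, that $e$ is present with height $\eta$. We use that formula as the definition on all blocks.

A *link* joins a present edge $(a,b)$ of one block to a present edge $(b,c)$ of the next. Between two tame blocks there are at most two links. If there are two, they are disjoint and the higher edge is linked to the higher edge.

Add a least element $\bot$ to the heights. At the end of each block, let $\delta(\eta)$ be the greatest height reached by a link that starts at height at most $\eta$, or $\bot$ if there is no such link. At other positions let $\delta$ be the identity. Define $\delta'$ in the same way for the reversed order of heights, with $\bot$ still least. Lemma 8 applies to both families.

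Consider two consecutive tame blocks, and let the token use an edge of height $\eta$ in the first. If the token can continue, both $\delta(\eta)$ and $\delta'(\eta)$ equal the height of its next edge. If it cannot, there is at most one link, and that link starts at a height different from $\eta$. Then one of $\delta(\eta)$ and $\delta'(\eta)$ is $\bot$.

Hence a word lies in $L_\Theta$ exactly when every completed block $B$ satisfies one of two conditions:

- some block up to and including $B$ is wild;
- the first block has a present edge from $0$, of some height $\eta$, and neither the composite of the maps $\delta$ nor that of the maps $\delta'$, from the first block to the start of $B$, sends $\eta$ to $\bot$.

By Lemma 8 this is an FO⁺ sentence.

An algorithm for definability in $\mathcal L$ would therefore separate the two kinds of tile sets, which is impossible. ∎

## 7 Conclusion

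For semialgebraic state constraints, the HyLTL formulas that are hybrid automata have a decidable semantic description, closure under truncation. A model checker can test this condition and, when it holds, build the automaton without an auxiliary action. No grammar made of finitely many monotone regular connectives describes the same class. The obstacle is already present in discrete LTL with one proposition.

The addition of jump predicates proposed in [5] does not change this. All trajectories in the proof of Lemma 2 begin and end at the origin, so such predicates have the same value at every jump of the traces we use.

Two questions remain. Theorem 1 does not cover constraints on derivatives, because its proof reverses trajectories. We also do not know whether the languages $L_d$ remain undefinable when arbitrary numerical predicates on positions are added to FO⁺.
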